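# How Much Weak Overlap Can a Smooth Propensity Score Produce?

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for doubly robust inference under weak overlap impose both a tail bound and a smoothness condition on the propensity score. This paper shows that the two restrictions interact, and derives optimal rates when both hold. With $d$ covariates and tail parameter $\gamma_0$, a propensity with more than $d/(\gamma_0-1)$ derivatives can vanish at most to the integer order $\lfloor d/(\gamma_0-1)\rfloor$. The optimal outcome regression rate is then a step function of $\gamma_0$. I determine for all parameter values whether the global regression rate carries a logarithmic penalty. Under very weak overlap with three or more covariates, the penalty that weak overlap was known to remove returns unless $d/(\gamma_0-1)$ is an integer. In the same setting, I find the optimal rate for the average potential outcome, which is also discontinuous in $\gamma_0$. Under a smoothness condition weaker than the existing one, clipped AIPW attains this rate, and a slightly smaller threshold gives valid Wald intervals. At $\gamma_0=2$, where the semiparametric bound can be infinite, clipped AIPW attains an exact efficiency bound that depends on outcome smoothness.

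## 1 Introduction

Theory for weak overlap restricts the propensity score $e(X)$ twice. A tail bound $P(e(X)\le\pi)\le C\pi^{\gamma_0-1}$ limits how often it is small, and Hölder smoothness of order $\beta_e$ makes it estimable. Dorn (2025) combines these restrictions with outcome smoothness of order $\beta_\mu$ to justify t-statistics based on clipped Augmented Inverse Propensity Weighting (AIPW). He also shows that the tail bound slows the optimal outcome regression rate to $n^{-\beta_\mu/(2\beta_\mu+d+d/(\gamma_0-1))}$. That rate is optimal both pointwise and in sup norm, so the logarithmic penalty of Stone (1982) disappears.

The two restrictions on the propensity enter that analysis separately, but each constrains the other. The regression lower bound uses a propensity that behaves like the distance to a point raised to the power $d/(\gamma_0-1)$. The primitive condition offered for the upper bound is $\beta_e>d/(\gamma_0-1)$, which excludes that propensity unless the power is an even integer. I ask two questions about the family that imposes both restrictions:

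1. *Geometry.* How deep can the singularities of a smooth propensity be, and how many of the deepest can there be?
2. *Optimality.* What are the best rates for outcome regression and for the average potential outcome, and is clipped AIPW optimal?

Depth is measured by an order $m$. It equals $d/(\gamma_0-1)$ when $\beta_e\le d/(\gamma_0-1)$, and drops to $\lfloor d/(\gamma_0-1)\rfloor$ as soon as $\beta_e$ is larger. The optimal pointwise regression rate is $n^{-\beta_\mu/(2\beta_\mu+d+m)}$.

The number of singularities is more delicate. Rounding down leaves slack in the tail bound, and nature may or may not be able to spend that slack on many singularities of order $m$. I determine exactly when it can. The answer involves the dimension, the parity of $m$, and the corners of the covariate space, and it decides whether the global rate has a logarithmic penalty.

The same geometry governs the causal estimand. Under very weak overlap ($\gamma_0<2$) with $d\ge3$, the optimal rate for the average potential outcome is

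$$n^{-\frac{\beta_\mu+(\gamma_0-1)m}{2\beta_\mu+\gamma_0m}},\qquad\text{provided}\qquad \frac{\beta_\mu}{2\beta_\mu+\gamma_0m}+\frac{\gamma_0}{2}\,\frac{\beta_e}{2\beta_e+d}>\frac12 .$$

The proviso is Dorn's smoothness condition with $d/(\gamma_0-1)$ replaced by $m$. Clipped AIPW attains the rate. When $m$ has been rounded down, it does so with a threshold that is polynomially larger than his black-box conditions can certify with any outcome estimator. At $\gamma_0=2$, I obtain the exact constant as well as the rate, and the ordinary Wald interval attains it.

The closest work is Dorn (2025). I cite the April 2025 version; the September 2026 revision has the same regression exponent and smoothness condition. His Lemma 20 shows that a smooth propensity has a nonnegligible Taylor coefficient of low order, a fact he uses to verify a design condition. That lemma is the starting point for Proposition 1. The idea of removing the logarithm by summing over regions of increasing overlap is also his.

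Regression near a given zero of the design density is studied by Gaïffas (2005, 2009) and by Schmidt-Hieber and Zamolodtchikov (2024), who record the rate at a zero of integer order in one dimension. For average effects, Khan and Tamer (2010) establish irregular rates, including logarithmic ones, and Ma and Wang (2020) introduce the tail parameterization. Armstrong and Kolesár (2021) and Mou et al. (2023) characterize optimal estimation at a given design. To my knowledge, earlier work does not find the least favorable smooth propensities under a tail bound, or an exact constant at $\gamma_0=2$.

I also borrow from other literatures. The link between the order of a zero and the volume of sublevel sets is classical in singularity theory (Varchenko, 1976; Phong et al., 1999). My least favorable propensities are in the spirit of Varchenko's example of instability under perturbation. Undersmoothing so that regression noise averages out follows Newey and Robins (2018) and McClean et al. (2024). The exact constant uses a hardest one-dimensional subfamily (Donoho, 1994). It parallels Wicksell's problem, in which smoothness also enters an efficient variance of order $\log n/n$ (Groeneboom and Jongbloed, 1995; Gili et al., 2024).

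Section 2 gives the setting and the geometric results. Section 3 derives optimal rates. Section 4 treats interior singularities and the choice of threshold. Section 5 concludes, and Appendix A contains the proofs.

**Notation.** I write $\kappa=\gamma_0-1$, $\mathcal X=[0,1]^d$, and $\|x\|=\max_i|x_i|$. Cubes are axis-parallel subsets of $\mathcal X$, and $\bar e(Q)$ is the mean of $e$ over a cube $Q$. When $1/h$ is an integer, the $h$-grid is the partition of $\mathcal X$ into cubes of side $h$. A function is in $\Sigma(\beta,L)$ if its derivatives of order at most $\ell=\lceil\beta\rceil-1$ are bounded by $L$, and those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the fixed parameters of the family. The symbols $O_P$ and $o_P$ hold along every sequence of distributions in the family.

## 2 Setting and the Geometry of Singularities

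This section describes how small a smooth propensity can be under a tail bound.

### 2.1 Setting

The data are $n$ independent draws of $(X,D,DY)$ with $D\in\{0,1\}$. Write $e(x)=P(D=1\mid X=x)$, $\mu(x)=E[Y\mid X=x,D=1]$, and $\psi=E[\mu(X)]$ for the average potential outcome.

**Assumption 1** (Smooth nuisances and a tail bound). Fix $\beta_\mu,\beta_e,L,\sigma>0$, $\gamma_0>1$ and $C\ge C_0$. The family $\mathcal P$ consists of all distributions such that:

- (a) *Covariates.* $X$ is uniform on $\mathcal X$.
- (b) *Outcomes.* $Y\mid X,D=1\sim N(\mu(X),\sigma^2)$ with $\mu\in\Sigma(\beta_\mu,L)$.
- (c) *Propensity.* $e\in\Sigma(\beta_e,L)$, and $P(e(X)\le\pi)\le C\pi^\kappa$ for all $\pi\ge0$.

I write $\mathcal E$ for the set of propensities satisfying (c). The constant $C_0=C_0(d,\gamma_0,\beta_e,L)\ge1$ serves only to ensure that the examples in the lower bounds belong to $\mathcal E$. This is the model of Dorn's Corollary 5, on a rescaled cube. I do not impose his nondegeneracy and concentration conditions (his Assumptions 4 and 7).

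I call $\beta_e\le d/\kappa$ the *rough regime* and $\beta_e>d/\kappa$ the *smooth regime*, and define

$$m=\begin{cases}d/\kappa&\text{in the rough regime,}\\ \lfloor d/\kappa\rfloor&\text{in the smooth regime,}\end{cases}\qquad s=\min\{\beta_e,m+1\}.$$

In the smooth regime, $m\le d/\kappa<s$.

A rate $r_n$ is *achievable* if some estimator has error $O_P(r_n)$. It is a *lower bound* if, for some $c>0$ and all large $n$, every estimator has error at least $cr_n$ with probability at least $c$ under some $P\in\mathcal P$. It is *optimal* if it is both.

### 2.2 Depth of Singularities

In the smooth regime, let $J(x,h)=\max_{|\alpha|\le m}|\partial^\alpha e(x)|h^{|\alpha|}$.

**Proposition 1** (Singularities have order at most $m$). *Let $e\in\mathcal E$ and let $Q$ be a cube of side $h$.*

*(i) $\bar e(Q)\gtrsim h^m$.*

*(ii) In the smooth regime, $J(x,1)\gtrsim1$ for all $x$. There is also a constant $h_0>0$ such that $\bar e(Q)\asymp\max_Qe\asymp J(x,h)$ whenever $h\le h_0$ and $x\in Q$.*

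For example, a Lipschitz propensity with $\gamma_0>1+d$ has $m=0$ and must satisfy strict overlap.

### 2.3 Number of Singularities

The tail bound permits about $h^{\kappa m-d}$ cubes of side $h$ on which $e\lesssim h^m$. That number is bounded when $m=d/\kappa$ and grows polynomially otherwise. Whether a smooth function can use the extra allowance depends on the parameters.

**Definition 1.** The pair $(d,m)$ is *flexible* if $m\ge2$ is an integer and either $d\ge3$, or $d=2$ and $m$ is even. The parameters are *isolating* if one of the following holds:

- (a) $m=d/\kappa$.
- (b) $1\le m<d/\kappa$, the pair $(d,m)$ is not flexible, and $\kappa>\frac{d-1}{m}+\frac1s$.

Case (b) can occur only if $d=1$, or $m=1$, or $d=2$ and $m$ is odd. Its final inequality is automatic when $d=1$.

**Proposition 2** (Boundedly many or polynomially many).

*(i) Suppose the parameters are isolating. For every $e\in\mathcal E$, every $h$-grid and every $t\ge1$, at most $O(t^{\max\{\kappa,d\}})$ grid cubes have $\bar e(Q)\le th^m$.*

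*(ii) Otherwise there is a $\delta>0$ such that, for every small $h$, some $e\in\mathcal E$ satisfies $e\lesssim h^m$ on $\lfloor h^{-\delta}\rfloor$ nonoverlapping cubes of side $h$. For a flexible pair one can take $\delta=\min\{1,d-\kappa m\}$.*

The construction behind (ii) is easiest to see when $d=m=2$. The function $(x_1+x_2)^2$ vanishes only at a corner of the square. The nearby function $(x_1+x_2-\epsilon)^2+h^2$ is of order $h^2$ along a segment that cuts off the corner. Varying $\epsilon$ tunes the number of singular cubes until the tail bound binds. For odd $m$, nonnegativity forces such a segment to lie in a face of the cube, and a face can contain it only when $d\ge3$.

## 3 Optimal Rates and Confidence Intervals

This section turns the geometry into statistical results. Table 1 summarizes the leading case.

**Table 1.** Optimal rates for $d\ge3$ and $\gamma_0<2$. The last row assumes condition (2) below.

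| | Rough regime, or $d/\kappa$ an integer | Smooth regime, $d/\kappa$ not an integer |
|---|---|---|
| Order $m$ | $d/\kappa$ | $\lfloor d/\kappa\rfloor$ |
| Pointwise regression | $n^{-\beta_\mu/(2\beta_\mu+d+m)}$ | $n^{-\beta_\mu/(2\beta_\mu+d+m)}$ |
| Global regression | $n^{-\beta_\mu/(2\beta_\mu+d+m)}$ | $(n/\log n)^{-\beta_\mu/(2\beta_\mu+d+m)}$ |
| Average potential outcome | $n^{-(\beta_\mu+d)/(2\beta_\mu+d+m)}$ | $n^{-(\beta_\mu+\kappa m)/(2\beta_\mu+\gamma_0m)}$ |

### 3.1 Outcome Regression

**Theorem 1** (Steps and logarithms). *Suppose Assumption 1 holds.*

*(i) The rate $n^{-\beta_\mu/(2\beta_\mu+d+m)}$ is achievable for $\mu(x)$ at every $x$, and is a lower bound at $x=0$.*

*(ii) If the parameters are isolating, the same rate is optimal in sup norm. Otherwise the optimal sup-norm rate is $(n/\log n)^{-\beta_\mu/(2\beta_\mu+d+m)}$.*

In the rough regime, this recovers the rate of Dorn's Theorem 2 without his design conditions. In the smooth regime, the optimal rate is polynomially faster unless $d/\kappa$ is an integer. For example, take $d=3$, $\beta_\mu=1$ and $\beta_e>4$. The optimal global rate is $n^{-1/9}$ at $\gamma_0=7/4$, is $(n/\log n)^{-1/8}$ for all $\gamma_0\in(7/4,2)$, and is $n^{-1/8}$ at $\gamma_0=2$.

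### 3.2 The Average Potential Outcome

Now let $\gamma_0\le2$, so that $m\ge d$. Split the sample into a fixed number of folds of nearly equal size. The clipped AIPW estimator is

$$\hat\psi(b)=\frac1n\sum_{i=1}^n\hat\phi_i,\qquad \hat\phi_i=\hat\mu(X_i)+\frac{D_i(Y_i-\hat\mu(X_i))}{\max\{\hat e(X_i),b\}},\tag{1}$$

where the nuisances for observation $i$ are fit on the other folds. Let $\hat\sigma_n^2$ be the sample variance of the $\hat\phi_i$, divided by $n$.

Both nuisance estimates are the piecewise polynomials constructed in Appendix A.2. The estimate $\hat e$ uses only $\{X_i,D_i\}$ and has sup-norm error $O_P((n/\log n)^{-\beta_e/(2\beta_e+d)})$. The estimate $\hat\mu$ uses cubes of side

$$h_n=1/\lceil n^{1/(2\beta_\mu+\gamma_0m)}\rceil .$$

The smoothness condition from the introduction is equivalent to

$$\frac{\beta_e}{2\beta_e+d}>\frac{m}{2\beta_\mu+\gamma_0m}.\tag{2}$$

**Theorem 2** (Clipped AIPW is rate-optimal). *Suppose Assumption 1 holds with $\gamma_0<2$, and let $\tau_n=n^{-(\beta_\mu+\kappa m)/(2\beta_\mu+\gamma_0m)}$.*

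*(i) If $m=d/\kappa$ or $(d,m)$ is flexible, and in particular if $d\ge3$, then $\tau_n$ is a lower bound for estimating $\psi$, even when $e$ is known.*

*(ii) If (2) holds, then $\hat\psi(h_n^m)-\psi=O_P(\tau_n)$.*

The exponent of $\tau_n$ jumps whenever $m$ does. A slightly smaller threshold gives standard inference.

**Theorem 3** (Wald intervals at nearly the optimal rate). *Suppose Assumption 1 and (2) hold in the smooth regime with $\gamma_0\le2$. Let $b_n=h_n^m/\log n$. Then*

$$\sup_{P\in\mathcal P}\sup_{t\in\mathbb R}\left|P\left(\frac{\hat\psi(b_n)-\psi}{\hat\sigma_n}\le t\right)-\Phi(t)\right|\to0 .$$

*If $\gamma_0<2$, then $\hat\sigma_n=O_P(\tau_n(\log n)^{1-\gamma_0/2})$.*

With $d=3$, $\beta_\mu=1$ and $\gamma_0=1.8$, Dorn's condition requires $\beta_e>9$, while (2) requires $\beta_e>45/7$.

Theorem 3 does not follow from inserting Theorem 1 into Dorn's black-box result. That result requires $r_{\mu,n}b_n^{\gamma_0/2}\ll n^{-1/2}$, where $r_{\mu,n}$ is the sup-norm rate of $\hat\mu$. By Theorem 1, it therefore requires $b_n^{\gamma_0}\ll n^{-(d+m)/(2\beta_\mu+d+m)}$. The threshold in Theorem 3 violates this by a polynomial factor whenever $\kappa m<d$. The larger threshold works because $\hat\mu$ is undersmoothed and its noise averages out across cubes.

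### 3.3 Efficiency at the Phase Transition

At $\gamma_0=2$, the semiparametric bound can be infinite, but a sharp efficiency bound still exists. Define

$$v_n^2=\frac{\sigma^2C\,m}{2(\beta_\mu+m)}\cdot\frac{\log n}{n}.$$

**Theorem 4** (Exact efficiency). *Suppose Assumption 1 holds in the smooth regime with $\gamma_0=2$, so that $m=d$.*

*(i) For every $z>0$ and every sequence of estimators $T_n$,*

$$\limsup_{n\to\infty}\ \inf_{P\in\mathcal P}P(|T_n-\psi|\le zv_n)\le2\Phi(z)-1 .$$

*(ii) If (2) holds, the estimator of Theorem 3 has $\hat\sigma_n\le(1+o_P(1))v_n$, and so attains this bound.*

The classical efficiency bound does not involve the smoothness of $\mu$. Here smoothness enters the leading constant, and clipping is what realizes the gain.

With one covariate, the phase transition spreads over an interval of tail parameters.

**Corollary 1** (One covariate). *Suppose Assumption 1 and (2) hold in the smooth regime with $d=1$ and $\gamma_0\le2$. The optimal rate for $\psi$ is $\sqrt{\log n/n}$ if $\gamma_0>3/2$, and $n^{-(\beta_\mu+1)/(2\beta_\mu+m+1)}$ otherwise.*

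## 4 Interior Singularities and Lessons for Practice

This section asks how much of the above is due to the boundary, and then discusses thresholds.

### 4.1 Interior Singularities

Let $\mathcal P^\circ$ be the subfamily of $\mathcal P$ in which $e\ge\eta$ on the boundary of $\mathcal X$, for a sufficiently small constant $\eta>0$.

**Theorem 5** (Even steps). *In the smooth regime, redefine $m=2\lfloor d/(2\kappa)\rfloor$ and $s=\min\{\beta_e,m+2\}$.*

*(i) Theorem 1 holds for $\mathcal P^\circ$, with the pointwise lower bound at the center of $\mathcal X$, and with "isolating" replaced by*

$$m\ge2\quad\text{and}\quad\kappa>\frac{d-1}{m}+\frac1s .$$

*(ii) If $\gamma_0=2$, $d\ge2$ and $\beta_\mu>1/2$, then Theorems 3 and 4 hold for $\mathcal P^\circ$ with this $m$.*

For $d\ge2$, the logarithmic penalty now switches on and off along the steps. With $d=2$ and $\beta_e\ge6$, it is absent for $\gamma_0\in(7/4,2]$, present on $(3/2,7/4]$, absent on $(17/12,3/2]$, and present on $(4/3,17/12]$. By part (ii), the efficiency bound depends on the parity of the dimension.

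### 4.2 Choice of Threshold

The accuracy of $\hat e$ determines how small a threshold may be. The results here show that outcome smoothness and $m$ determine how large it should be.

This matters even when the propensity density is flat. If $P(e(X)\le\pi)=C\pi$ near zero, the variance of the oracle clipped score is $\sigma^2C\log(1/b)+O(1)$. With $d=\beta_\mu=2$ and $\beta_e=4$, the threshold in Dorn's Corollary 5 is $n^{-2/5}$ and the efficient threshold is $n^{-1/4}$, both up to logarithms. The first gives an asymptotic variance that is 60% larger. In exchange, it does not require knowledge of $\gamma_0$, which my tuning rules do.

## 5 Conclusion

A tail bound on a smooth propensity acts through an integer: the largest order to which the propensity can vanish. That integer sets the regression rate. The slack left by rounding determines whether there is a logarithmic penalty, and it shapes the rate for the average potential outcome.

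The regression results cover all values of $d$, $\gamma_0$, $\beta_\mu$ and $\beta_e$. The results for $\psi$ do not. For $\gamma_0<2$, I have not determined the optimal rate when (2) fails, when $d=2$ and $m<d/\kappa$ is odd, or over $\mathcal P^\circ$. Choosing the optimal threshold from the data is also open.

## A Proofs

Appendix A.1 proves the geometric claims. Appendix A.2 treats regression, A.3 treats clipped AIPW, and A.4 treats interior singularities.

I use three elementary facts.

- **(F1)** If $f\in\Sigma(\beta,L)$ and $0\le k<\beta$ is an integer, the degree-$k$ Taylor polynomial at $x$ approximates $f(y)$ within $O(\|x-y\|^{\min\{\beta,k+1\}})$.
- **(F2)** If $h\le1$ and $|\partial^\alpha f|\lesssim h^{\beta-|\alpha|}$ for all $|\alpha|\le\lceil\beta\rceil$, then a fixed small multiple of $f$ is in $\Sigma(\beta,L)$. Indeed, the derivatives of order $\ell=\lceil\beta\rceil-1$ have increments $\lesssim h^{\beta-\ell}\min\{1,\|x-y\|/h\}\le\|x-y\|^{\beta-\ell}$.
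- **(F3)** $\mathcal E$ is compact under uniform convergence of all derivatives of order less than $\beta_e$. This follows from the Arzelà–Ascoli theorem, because the tail bound is preserved by uniform limits.

Call a collection of functions $g\ge0$ *admissible* if their Hölder norms of order $\beta_e$ are bounded and $P(g(X)\le\pi)\lesssim\pi^\kappa$, with constants that do not depend on $C$. Then $cg\in\mathcal E$ for a fixed small $c$, once $C_0$ is large enough.

The basic example is $g_0(x)=\sum_ix_i^m$, with $g_0=1$ if $m=0$. It has the required smoothness because either $m$ is an integer or $m\ge\beta_e$. For $m>0$ and $\pi\le1$, it satisfies $P(g_0(X)\le\pi)\le\pi^{d/m}\le\pi^\kappa$.

### A.1 Geometry

*Proof of Proposition 1.* By Markov's inequality, $e\le2\bar e(Q)$ on at least half of $Q$. Therefore

$$h^d/2\le C(2\bar e(Q))^\kappa.\tag{3}$$

This proves (i) in the rough regime. It also proves (i) in the smooth regime for $h$ bounded away from zero.

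In the smooth regime, let $T$ be the degree-$m$ Taylor polynomial of $e$ at $x\in Q$. By (F1), $|e-T|\lesssim h^s$ on $Q$. Rescale $Q$ to unit size. By equivalence of norms on polynomials of degree at most $m$, both the mean and the maximum of $|T|$ over $Q$ are $\asymp J(x,h)$, uniformly in the position of $x$.

Hence (3) gives $h^{d/\kappa}\lesssim J(x,h)+h^s$. Since $s>d/\kappa$, applying this at one fixed small $h$ gives $J(x,1)\ge J(x,h)\gtrsim1$ for all $x$. It follows that $J(x,h)\ge h^mJ(x,1)\gtrsim h^m$ for every $h\le1$. Since $s>m$, the Taylor remainder is an arbitrarily small fraction of $J(x,h)$ when $h\le h_0$ and $h_0$ is small. As $e=|e|$, this proves (ii) and the rest of (i). □

*Proof of Proposition 2(i).* Suppose first that $m=d/\kappa$. Each cube with $\bar e(Q)\le th^m$ has at least half its volume in $\{e\le2th^m\}$. There are therefore at most $2C(2th^m)^\kappa h^{-d}=O(t^\kappa)$ such cubes.

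Now suppose Definition 1(b) holds. Define

$$\rho_e(x)=\max_{|\alpha|<m}|\partial^\alpha e(x)|^{1/(m-|\alpha|)}.$$

I claim that there is a constant $A$ such that, for all $e\in\mathcal E$,

$$\|x-y\|\le1/A\quad\Longrightarrow\quad\|x-y\|\le A\max\{\rho_e(x),\rho_e(y)\}.\tag{4}$$

The claim suffices. If $h>h_0$, there are only $O(1)$ grid cubes. If $h\le h_0$ and $\bar e(Q)\le th^m$, Proposition 1(ii) gives $\rho_e\lesssim th$ on $Q$. Cover $\mathcal X$ by $O(1)$ sets of diameter at most $1/A$. By (4), the centers of such cubes in any one set lie within $O(th)$ of each other, so there are $O(t^d)$ of them.

Suppose (4) fails for every $A$. Then there are $e_k\in\mathcal E$ and $x_k\ne y_k$ such that $\lambda_k=\|x_k-y_k\|\to0$ and both $\rho_{e_k}(x_k)$ and $\rho_{e_k}(y_k)$ are $o(\lambda_k)$. By (F3), along a subsequence,

$$e_k\to e_*\in\mathcal E,\qquad x_k\to x_*,\qquad (y_k-x_k)/\lambda_k\to v\ne0 .$$

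All derivatives of $e_*$ of order less than $m$ vanish at $x_*$. Let $H(u)=\sum_{|\alpha|=m}\partial^\alpha e_*(x_*)u^\alpha/\alpha!$. By Proposition 1(ii), $H\ne0$.

*Step 1: $H$ is invariant along $v$.* For $|\alpha|=m-1$, we have $\partial^\alpha e_k(y_k)-\partial^\alpha e_k(x_k)=o(\lambda_k)$. Divide by $\lambda_k$ and apply the mean value theorem to get $v\cdot\nabla\partial^\alpha e_*(x_*)=0$. So every coefficient of $v\cdot\nabla H$ vanishes.

*Step 2: $H$ is nonnegative on a coordinate subspace.* Let $I=\{i:v_i\ne0\}$, and let $\mathbb R^I$ be the span of the corresponding axes. For $i\in I$, the $i$th coordinate of the midpoint $z_k=(x_k+y_k)/2$ is at distance at least $(|v_i|/2-o(1))\lambda_k$ from both $0$ and $1$. So for small fixed $u\in\mathbb R^I$, the point $z_k+\lambda_ku$ is eventually in $\mathcal X$. Expand $e_k$ at $x_k$. The terms of order less than $m$ and the remainder are $o(\lambda_k^m)$, so

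$$0\le\lambda_k^{-m}e_k(z_k+\lambda_ku)\to H(v/2+u)=H(u).$$

By homogeneity, $H\ge0$ on $\mathbb R^I$. If $m$ is odd, this forces $H=0$ on $\mathbb R^I$.

*Step 3: $H$ does not depend on some coordinate $u_i$.* If $d=1$, this is Step 1. If $m=1$, then $H$ is linear and vanishes on $\mathbb R^I$, so any $i\in I$ works. If $d=2$ and $m$ is odd, then $I=\{1,2\}$ would give $H=0$. So $v$ lies along an axis, and Step 1 applies.

*Step 4: contradiction.* By (F1) and Step 3, $e_*(x_*+u)\lesssim r^m$ on the box where $|u_i|\le r^{m/s}$ and $|u_j|\le r$ for $j\ne i$. For small $r$, the part of this box inside $\mathcal X$ has volume at least $r^{d-1+m/s}$. The tail bound then requires $\kappa m\le d-1+m/s$, contrary to Definition 1(b). □

*Proof of Proposition 2(ii).* Here $m<d/\kappa$ is an integer. There are three cases.

If $m=0$, take a constant propensity and $\delta=1$.

If $m\ge1$ and $(d,m)$ is not flexible, then $\kappa\le(d-1)/m+1/s$. Take $g=\sum_{i<d}x_i^m+x_d^s$. Either $s=\beta_e$ or $s$ is an integer, and $P(g(X)\le\pi)\le\pi^{(d-1)/m+1/s}$, so $g$ is admissible. It is $O(h^m)$ on $[0,h]^{d-1}\times[0,h^{m/s}]$, which gives $\delta=1-m/s$.

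If $(d,m)$ is flexible, let $\delta=\min\{1,d-\kappa m\}>0$ and $\epsilon=h^{1-\delta}$. Write $y=|x_1+x_2-\epsilon|$ and $z=x_3+\dots+x_d$, with $z=0$ if $d=2$. Take

$$g=\begin{cases}h^m+z^m+y^m&\text{if }m\text{ is even,}\\ h^m+z^m+z\,y^{m-1}&\text{if }m\text{ is odd.}\end{cases}$$

Only even powers of $y$ appear, so $g$ is a polynomial with bounded coefficients. I next bound $P(g(X)\le r^m)$ for $r\le1$. This probability is zero unless $r\ge h$, in which case $\epsilon\le r^{1-\delta}$.

Under the uniform distribution, $y$ and $z$ are independent. The density of $y$ is at most $2(\epsilon+y)$ on $[0,2]$, and $P(z\le a)\le a^{d-2}$. For even $m$, the event $\{g\le r^m\}$ implies $z\le r$ and $y\le r$. For odd $m$, it implies $z\le r\min\{1,(r/y)^{m-1}\}$, and flexibility gives $(m-1)(d-2)\ge2$. In both cases,

$$P(g(X)\le r^m)\le2r^{d-2}\int_0^2(\epsilon+y)\min\{1,(r/y)^2\}\,dy\lesssim\epsilon r^{d-1}+r^d\log(4/r)\lesssim r^{d-\delta}\le r^{\kappa m}.$$

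So these functions are admissible, uniformly in $h$. Finally, $g\lesssim h^m$ on each of the cubes

$$[jh,(j+1)h]\times[\epsilon-(j+1)h,\ \epsilon-jh]\times[0,h]^{d-2},\qquad 0\le j<\lfloor h^{-\delta}\rfloor.\qquad\square$$

### A.2 Outcome Regression

**The estimator.** Fix points $\xi_1,\dots,\xi_q\in\mathcal X$ at which interpolation by polynomials of degree at most $\lceil\beta_\mu\rceil-1$ is uniquely solvable, with Lagrange basis $p_1,\dots,p_q$. Choose an integer $R$ such that $\sum_k|p_k(u)-p_k(\xi_j)|\le1/2$ whenever $\|u-\xi_j\|\le1/R$.

On a cube $Q$ of the $h$-grid, let $S_j\subset Q$ be a cube of the $(h/R)$-grid containing the rescaled point $\xi_j$. Define $\hat\mu$ on $Q$ as the polynomial of that degree whose average over the treated observations in $S_j$ equals their average outcome, for each $j$. Set $\hat\mu=0$ on $Q$ if some $S_j$ has no treated observation.

**Lemma 1** (Error decomposition). *Suppose $nh^{d+m}\ge n^c$ for some fixed $c>0$. On an event that is determined by $\{X_i,D_i\}$ and has probability tending to one uniformly,*

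$$\hat\mu-\mu=B+\sum_S\bar\varepsilon_S\,G_S,$$

*where $S$ ranges over the $(h/R)$-grid and the following hold given $\{X_i,D_i\}$.*

- *The functions $B$ and $G_S$ are nonrandom, with $|B|\lesssim h^{\beta_\mu}$ and $|G_S|\lesssim1$.*
- *$G_S$ vanishes outside the cube of the $h$-grid that contains $S$.*
- *The $\bar\varepsilon_S$ are independent centered normal variables with variance $\lesssim1/(nh^d\bar e(S))$.*

*In particular, $\|\hat\mu-\mu\|_\infty=O_P\big(h^{\beta_\mu}+\sqrt{\log n/(nh^{d+m})}\big)$.*

*Proof.* There are $O(n)$ cubes $S$. By Proposition 1, each has expected treated count $\gtrsim n^c$. By the Chernoff bound, all counts are at least half their expectations with probability tending to one.

The matrix whose $(j,k)$ entry is the average of the rescaled $p_k$ over the treated observations in $S_j$ is within $1/2$ of the identity in the maximum row-sum norm. Its inverse therefore has norm at most $2$. So on $Q$, the estimate $\hat\mu$ is a linear combination of the $q$ average outcomes with bounded coefficient functions $G_{S_j}$, and it reproduces polynomials. Set $G_S=0$ for unused cubes.

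Subtracting a Taylor polynomial of $\mu$ gives the decomposition, with $\bar\varepsilon_S$ the average treated residual in $S$. The last claim follows from a union bound. □

For $\hat e$, apply the same construction to all observations, with response $D$, degree $\lceil\beta_e\rceil-1$, and side of order $(\log n/n)^{1/(2\beta_e+d)}$. Replacing the normal tail bound by Hoeffding's inequality gives the rate stated in Section 3.2.

**Testing bounds.** I use two results from Tsybakov (2009, Theorems 2.2 and 2.5). Suppose the target values under $P_0,\dots,P_M$ are pairwise at least $2r$ apart. Then every estimator has error at least $r$ under some $P_j$, with probability bounded away from zero, in either of two cases:

- $M=1$ and $KL(P_1^n,P_0^n)$ is bounded.
- $M\to\infty$ and $\max_jKL(P_j^n,P_0^n)\le(\log M)/10$.

Fix a smooth $\varphi\ge0$ supported in $(-1/2,1/2)^d$ with $\varphi(0)=1$. Define the bump $f_a(x)=c_0h^{\beta_\mu}\varphi((x-a)/h)$. By (F2), for small fixed $c_0$, any sum of bumps with disjoint supports is in $\Sigma(\beta_\mu,L)$. Suppose $e\lesssim h^m$ on the supports of $N$ such bumps, and let $f$ be their sum. The divergence between the $n$-sample laws with $\mu=f$ and $\mu=0$, at the same $e$, is

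$$\frac{n}{2\sigma^2}\int ef^2\lesssim Nnh^{2\beta_\mu+d+m}.\tag{5}$$

*Proof of Theorem 1.* Take $h\asymp n^{-1/(2\beta_\mu+d+m)}$ and put $t_S=\bar e(S)/(h/R)^m$. By Proposition 1, $t_S\ge c_1>0$. By Lemma 1, $\bar\varepsilon_S$ has variance $\lesssim h^{2\beta_\mu}/t_S$, so the error at any one point is $O_P(h^{\beta_\mu})$. For the lower bound, take $e=cg_0$, compare $\mu=0$ with the bump centered at $0$, and apply (5). This proves (i), and also gives a lower bound in sup norm.

Suppose the parameters are isolating, and let $p=\max\{\kappa,d\}$. Group the cubes by the dyadic size of $t_S$. By Proposition 2(i), on the event of Lemma 1,

$$P\Big(\max_S|\bar\varepsilon_S|>ah^{\beta_\mu}\ \Big|\ \{X_i,D_i\}\Big)\le2\sum_S\exp(-c_2a^2t_S)\lesssim\exp(-c_1c_2a^2)+\sum_{k\ge0}2^{kp}\exp(-c_2a^22^k).$$

The right side does not depend on $n$ and tends to zero as $a\to\infty$. So $\|\hat\mu-\mu\|_\infty=O_P(h^{\beta_\mu})$.

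Suppose the parameters are not isolating. Lemma 1 with $h\asymp(\log n/n)^{1/(2\beta_\mu+d+m)}$ gives the upper bound. For the lower bound, let $h^{2\beta_\mu+d+m}=a\log n/n$ and take $e$ from Proposition 2(ii). Compare $\mu=0$ with the $M=\lfloor h^{-\delta}\rfloor$ alternatives that place a single bump on one of the cubes. By (5), each divergence is $\lesssim a\log n$. This is at most $(\log M)/10$ if $a$ is a small enough constant. □

### A.3 Clipped AIPW

Write $h=h_n$, $w=1/\max\{e,b\}$ and $W=E[w(X)]$. The tail bound gives

$$1\le W\le1+C\int_1^{1/b}t^{-\kappa}\,dt.\tag{6}$$

So $W\lesssim b^{\kappa-1}$ if $\gamma_0<2$, and $W\le1+C\log(1/b)$ if $\gamma_0=2$. The oracle score $\phi=\mu+Dw(Y-\mu)$ has mean $\psi$ and variance

$$V=\mathrm{Var}(\mu(X))+\sigma^2E[ew^2]\le L^2+\sigma^2W.$$

Let $\tilde\psi$ be its sample mean.

**Lemma 2** (Oracle approximation). *Suppose $\gamma_0\le2$, condition (2) holds, and $h^m/\log n\le b\le h^m$. Then $n^{-1}\sum_i(\hat\phi_i-\phi_i)^2=o_P(W)$ and*

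$$\hat\psi(b)-\tilde\psi=\sqrt{W/n}\,\Big\{o_P(1)+O_P\big(\sqrt{b/h^m}+h^{\beta_\mu}b\sqrt{nW}\big)\Big\}.$$

*Proof.* Condition (2) gives $2\beta_\mu+\gamma_0m>2m\ge d+m$. So Lemma 1 applies, and $\Delta=\hat\mu-\mu$ satisfies $\|\Delta\|_\infty=o_P(1)$.

Condition (2) also gives a sequence $\epsilon_n\to0$ such that $\|\hat e-e\|_\infty\le\epsilon_nb$ with probability tending to one. Let $\hat w=1/\max\{\hat e,b\}$. On that event, for large $n$,

$$|\hat w/w-1|\le\epsilon_n,\qquad|1-e\hat w|=|\max\{\hat e,b\}-e|\,\hat w\le4bw.$$

Fix a fold and write

$$\hat\phi-\phi=\Delta(1-D\hat w)+D(\hat w-w)(Y-\mu).$$

Given the training data, this has second moment $\lesssim(\|\Delta\|_\infty^2+\epsilon_n^2)W=o_P(W)$. Markov's inequality gives the first claim. By Chebyshev's inequality, the fold average is within $o_P(\sqrt{W/n})$ of its conditional mean, which is $\int\Delta(1-e\hat w)$.

Insert Lemma 1 into that integral. The contribution of $B$ is $O(h^{\beta_\mu}bW)$. Because $\hat w$ does not use outcomes, the remaining contribution is centered normal given the training covariates and treatments. Its variance is at most a constant times

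$$\sum_Q\frac{(\int_Qbw)^2}{nh^{d+m}}\le\frac{\int(bw)^2}{nh^m}\le\frac{b}{h^m}\cdot\frac Wn.$$

Here $Q$ ranges over the $h$-grid, and I used the Cauchy–Schwarz inequality and $bw\le1$. Summing over folds completes the proof. □

*Proof of Theorem 2.* For (ii), use $nh^{2\beta_\mu+\gamma_0m}\asymp1$ and (6) to get

$$h^{\beta_\mu}b\sqrt{nW}\lesssim(b/h^m)^{\gamma_0/2},\qquad\sqrt{W/n}\lesssim\tau_n(h^m/b)^{1-\gamma_0/2}.\tag{7}$$

At $b=h^m$, both $\tilde\psi-\psi$ and $\hat\psi(b)-\tilde\psi$ are therefore $O_P(\tau_n)$.

For (i), there is an $e\in\mathcal E$ with $e\lesssim h^m$ on $N\asymp h^{\kappa m-d}$ nonoverlapping cubes of side $h$. If $m=d/\kappa$, take $e=cg_0$ and $N=1$. Otherwise use Proposition 2(ii), noting that $d-\kappa m<\kappa<1$.

Compare $\mu=0$ with the sum of the bumps on all $N$ cubes. By (5), the divergence is $\lesssim nh^{2\beta_\mu+\gamma_0m}\lesssim1$. The two values of $\psi$ differ by a constant times $Nh^{\beta_\mu+d}\asymp h^{\beta_\mu+\kappa m}\asymp\tau_n$. Finally, if $d\ge3$ and $m\ne d/\kappa$, then $m\ge d$ is an integer, so $(d,m)$ is flexible. □

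**Lemma 3** (Smooth propensities are nondegenerate). *In the smooth regime with $m\ge1$, we have $V\gtrsim W$ for all small $b$.*

*Proof.* On $\{e\ge b\}$, $ew^2=w$. It therefore suffices to show that $E[e\,1\{e<b\}]\gtrsim b\,P(e<b)$.

The set $\{e<b\}$ is relatively open, so it is the union of the maximal closed dyadic cubes that it contains. These cubes do not overlap. By Proposition 1(i), each such cube $Q$ has side $r\lesssim b^{1/m}$. For small $b$, it thus has a parent of side $2r\le h_0$, and the maximum of $e$ over the parent is at least $b$. For $x\in Q$, Proposition 1(ii) gives

$$\bar e(Q)\gtrsim J(x,r)\ge2^{-m}J(x,2r)\gtrsim b.$$

Sum over $Q$. □

*Proof of Theorem 3.* Take any sequence of distributions in $\mathcal P$, and let $b=b_n$. The term $h^{\beta_\mu}b\sqrt{nW}$ tends to zero. This follows from (7) if $\gamma_0<2$, and the term is $O((\log n)^{-1/2})$ if $\gamma_0=2$. Lemmas 2 and 3 then give $\hat\psi(b)-\tilde\psi=o_P(\sqrt{V/n})$.

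Next, $E[(\phi-\psi)^4]\lesssim1+E[ew^4]\lesssim W/b^2$. Condition (2) implies $nb^2\to\infty$, so $E[(\phi-\psi)^4]/(nV^2)\to0$. Lyapunov's theorem shows that $(\tilde\psi-\psi)/\sqrt{V/n}$ is asymptotically standard normal. Chebyshev's inequality shows that the sample variance of the $\phi_i$ is $V(1+o_P(1))$.

By the first claim of Lemma 2 and the triangle inequality, $n\hat\sigma_n^2=V(1+o_P(1))$. Slutsky's theorem gives the normal limit, and (7) gives the bound on $\hat\sigma_n$. □

*Proof of Theorem 4.* For (ii), note that $\log(1/b_n)=\frac{m+o(1)}{2(\beta_\mu+m)}\log n$. By (6), $V/n\le(1+o(1))v_n^2$. The claim follows from the proof of Theorem 3.

For (i), let $g=\sum_ix_i^{k_i}$ with every $k_i=d$. I use only that the $k_i$ are integers with $k_i\ge m$ and $\sum_i1/k_i=1$. By scaling, there is a constant $\omega>0$ such that $P(g(X)\le r)\le\omega r$ for all $r$, with equality for small $r$. So $e=\omega g/C$ is in $\mathcal E$ when $C_0$ is large.

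Put $b=h^m$ and $f=h^{\beta_\mu}b/(b+g)$. For $j\le k_i$, we have $|x_i|^{k_i-j}h^j\le|x_i|^{k_i}+h^{k_i}\le g+b$. Hence $|\partial^\alpha g|\lesssim(g+b)h^{-|\alpha|}$, and the chain rule gives $|\partial^\alpha f|\lesssim h^{\beta_\mu-|\alpha|}$. By (F2), there is a fixed $\theta_0>0$ such that $\mu=\theta f$ is allowed whenever $|\theta|\le\theta_0$.

Integrating against the distribution of $g(X)$ gives

$$\int f=h^{\beta_\mu}b\,\{\omega\log(1/b)+O(1)\},\qquad\int ef^2=\frac\omega C\,h^{2\beta_\mu}b^2\,\{\omega\log(1/b)+O(1)\}.$$

Let $\mathcal I=n\int ef^2/\sigma^2$. Since $nh^{2\beta_\mu}b^2\asymp1$, we have $\mathcal I\asymp\log n$ and $(\int f)^2/\mathcal I=(1+o(1))v_n^2$.

The law of $\{X_i,D_i\}$ does not depend on $\theta$. Given these variables, the least squares estimate $Z\sim N(\theta,1/\hat{\mathcal I})$ is sufficient, where $\hat{\mathcal I}=\sum_iD_if(X_i)^2/\sigma^2$. The summands are bounded and $\mathcal I\to\infty$, so $\hat{\mathcal I}/\mathcal I\to1$ in probability.

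Give $\theta$ the uniform prior on $[-\theta_0,\theta_0]$. Consider the probability that a possibly randomized function of $Z$ lies within $a$ of $\theta$. For each value of $Z$, the integral of the normal density over a $\theta$-interval of length $2a$ is at most $2\Phi(a\hat{\mathcal I}^{1/2})-1$. So the event $|Z|\le\theta_0$ contributes at most that amount. The event $|Z|>\theta_0$ has probability at most $1/(\theta_0\hat{\mathcal I}^{1/2})$.

Since $\psi=\theta\int f$, take $a=zv_n/\int f=(z+o(1))\mathcal I^{-1/2}$. By bounded convergence, the prior average of $P(|T_n-\psi|\le zv_n)$ is at most $2\Phi(z)-1+o(1)$. □

*Proof of Corollary 1.* By Proposition 1(ii) and equicontinuity, $[0,1]$ splits into $O(1)$ intervals, on each of which $|e^{(k)}|\gtrsim1$ for some $k\le m$. If $k=0$, the interval does not meet $\{e\le\pi\}$ for small $\pi$.

Suppose $k\ge1$ and the interval meets $\{e\le\pi\}$ in measure $\lambda>0$. That intersection contains $k+1$ points with spacings $\gtrsim\lambda$. Their $k$th divided difference is $O(\pi\lambda^{-k})$ and equals $e^{(k)}(\xi)/k!$ for some $\xi$ in the interval. So $\lambda\lesssim\pi^{1/k}$, and hence $P(e(X)\le\pi)\lesssim\pi^{1/m}$.

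Thus $\mathcal P$ is contained in a family with tail parameter $1+1/m\ge\gamma_0$ and a larger constant. It also contains the family with that tail parameter and the same constant. Both families have the same $m$, lie in the smooth regime, and satisfy (2). Apply Theorem 4 to them if $m=1$, which is the case $\gamma_0>3/2$, and Theorem 2 if $m\ge2$. □

### A.4 Interior Singularities

*Proof of Theorem 5.* Use the redefined $m$ and $s$. The restricted set of propensities is still compact, and all of its zeros are interior.

*Depth.* Suppose all derivatives of some $e$ of order at most $m$ vanish at $x$. By Proposition 1(ii), a derivative of order at most $\lfloor d/\kappa\rfloor\le m+1$ does not vanish there. The leading Taylor term then has odd degree, so $e$ changes sign near $x$, which is impossible. By compactness, $J(x,1)\gtrsim1$ for the new $m$. The rest of the proof of Proposition 1 applies, with Taylor remainder of order $\min\{\beta_e,m+1\}>m$.

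*Isolation.* Suppose $m\ge2$ and $\kappa>(d-1)/m+1/s$. Follow the proof of (4) through Step 1, obtaining an interior point $x_*$ and a form $H$ that is invariant along $v$. The Taylor term of degree $m+1$, if it exists, is odd. Since $e_*\ge0$,

$$e_*(x_*+u)\le e_*(x_*+u)+e_*(x_*-u)=2H(u)+O(\|u\|^s).$$

Step 4 now applies to a box with its long side along $v$, and gives a contradiction. So the conclusion of Proposition 2(i) holds.

*Examples.* Write $u_i=x_i-1/2$. For $m=0$, use a constant propensity. For $m\ge2$, use $\sum_iu_i^m$ in the pointwise lower bound. When $\kappa\le(d-1)/m+1/s$, use $\sum_{i<d}u_i^m+|u_d|^s$ in place of Proposition 2(ii), with $\delta=1-m/s$. These functions are admissible because either $s=\beta_e$ or $s$ is an even integer, and they are bounded below on the boundary. The proof of Theorem 1 now gives (i).

*Efficiency.* In (ii), $m\in\{d-1,d\}$ and $m\ge2$. The condition $\beta_\mu>1/2$ gives $2\beta_\mu+2m>d+m$. This replaces the only use of $m\ge d$ in Lemma 2, so the upper bounds are unchanged.

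For the lower bound, take $g=\sum_iu_i^{k_i}$. If $d$ is even, let every $k_i=d$. If $d$ is odd, let $(d-1)/2$ of the exponents equal $d-1$ and the other $(d+1)/2$ equal $d+1$. In both cases the exponents are even, are at least $m$, and satisfy $\sum_i1/k_i=1$. The proof of Theorem 4(i) therefore applies. □
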